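# Two Objectives Suffice for the Pareto Slices of Bounded Polynomial Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixing the integer variables of a multiobjective mixed-integer program gives a slice of its outcome set. A central task is to find the slices that contribute to the Pareto set. We show that two objectives suffice for this task. From a problem with any number of objectives, bounded variables, and rational polynomial data of bounded degree, we construct in polynomial time a biobjective problem with the same integer variables. Its Pareto slices belong to exactly the same assignments as the Pareto slices, or if preferred the weak Pareto slices, of the original problem. The new problem has nonconvex quadratic constraints in general, but it can be taken linear when the original is linear. As a consequence, we determine the complexity of recognizing a Pareto slice of a bounded biobjective problem. It is NP-complete for linear problems with one binary variable, $\Sigma_2^p$-complete for general linear problems, and $\exists\forall\mathbb R$-complete for nonconvex quadratic problems with one binary variable.

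**Keywords:** multiobjective optimization, mixed-integer programming, Pareto slices, achievement scalarizing functions, computational complexity
**MSC Codes:** 90C11, 90C26, 90C29, 90C60, 68Q17

## 1 Introduction

In many planning problems, the integer variables describe a design that is chosen once, and the continuous variables describe how it is operated. With several objectives, each design yields a whole set of outcomes, called its slice. A decision maker first needs to know which designs are worth considering, that is, which slices meet the Pareto set. These are the Pareto slices of a multiobjective mixed-integer program (MOMIP). Slices underlie decomposition methods such as [7, 13].

Exact methods have concentrated on biobjective mixed-integer programs (BOMIPs), whose Pareto set can be swept from one end to the other; see [16] for the linear case. For nonlinear BOMIPs, de Castro and Wiecek [8] propose Pareto Leap. It moves between slices using a tabu constraint and an achievement scalarizing function (ASF), and it includes a test for intersecting slices. They ask how the approach can be carried to more than two objectives. Their work also leaves open how hard it is to recognize a Pareto slice, or an intersection of slices, in the first place.

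Earlier ways of reducing the number of objectives either delete objectives that have little or no effect on dominance [5], or use convexity to pass to subsets of objectives whose size depends on the number of variables [12]. These approaches aim to preserve the efficient solutions. We preserve only the integer assignments of the Pareto slices, and we allow new continuous variables. This leads to three results.

1. Every MOMIP with bounded variables and rational polynomial data of bounded degree can be transformed in polynomial time into a BOMIP with the same integer variables, whose Pareto slices correspond exactly to the (weak) Pareto slices of the MOMIP. The number of objectives is part of the input. The BOMIP has quadratic constraints, which are generally nonconvex (Theorem 4.3).

2. A second transformation preserves linearity and convexity, and it applies to any continuous objectives on a compact feasible set. It retains all weak Pareto slices and admits only slices within a tolerance $\varepsilon$ of being weak Pareto slices. Its number of new variables is logarithmic in $1/\varepsilon$. For bounded rational linear problems, and for two nonlinear classes, it is exact in polynomial time (Theorem 4.1 and Corollary 4.2).

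3. Recognizing a Pareto slice of a bounded BOMIP is NP-complete for linear problems with one binary variable and $\Sigma_2^p$-complete for general linear problems. With nonconvex quadratic constraints and one binary variable, it is complete for $\exists\forall\mathbb R$, the second level of the real polynomial hierarchy (Theorem 5.1).

All BOMIPs that we construct satisfy the standing assumptions of [8]. Thus any exact method for identifying Pareto slices in that setting also handles bounded polynomial problems with any number of objectives, and it inherits their full difficulty.

The closest earlier results concern containment and bilevel problems. Containment of polytopes, and of their projections, is coNP-complete for suitable representations when the dimension is unrestricted [14, 18]. In unrestricted dimension, the Hausdorff distance problem for semialgebraic sets is $\forall\exists\mathbb R$-complete [17, 21]. We show that containment is already coNP-complete for projections of polytopes to the plane, and $\forall\exists\mathbb R$-complete for projections of semialgebraic sets to a line (Corollary 5.2). Hardness carried by a single coordinate also appears in bilevel linear programming with one leader variable [24] and in a $\Sigma_2^p$-complete subset-sum problem [11]. Our linear hardness results are close in spirit to these. To our knowledge, the slice-preserving reductions and the results for $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ are new.

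Several tools are borrowed. Dense curves are a classical device in global optimization [23], and the folding inequalities follow [3, 2, 27]. Generic finiteness of critical points is studied in [10]. Separating linear forms are standard in real algebraic geometry [1]. Replacing generic or infinitesimal constants by repeated squaring goes back to [19, 6], and the use of several scales in Lemma 3.9 follows [15].

Section 2 gives definitions and the results we quote. Section 3 develops the theory behind both reductions, and Section 4 presents the reductions with an example. Section 5 derives the complexity results, and Section 6 discusses what remains open.

## 2 Preliminaries

For vectors, $y'\leqq y$ and $y'<y$ denote componentwise weak and strict inequality, and $\mathbf 1$ is the all-ones vector. We consider

$$\min\ f(x,z)=(f_1(x,z),\dots,f_p(x,z))\quad\text{s.t.}\quad (x,z)\in X\subseteq\mathbb R^{n_C}\times\mathbb Z^{n_I},\tag{MOMIP}$$

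where $p\ge2$, $n_I\ge1$, $X$ is nonempty and compact, and $f$ is continuous. Let $Y=f(X)$, and let $Z$ be the finite set of feasible integer assignments. Let $R\ge1$ bound every $|f_i|$ and $|z_j|$ on $X$, and put $q=p+n_I$.

**Definition 2.1.** For $z\in Z$, let $X(z)=\{x\mid(x,z)\in X\}$. The set $Y(z)=\{f(x,z)\mid x\in X(z)\}$ is the **slice** of $z$.

1. A point $y'$ **dominates** $y$ if $y'\leqq y$ and $y'\ne y$. It **strictly dominates** $y$ if $y'<y$.
2. The **Pareto set** $\mathcal P$ consists of the points of $Y$ not dominated by any point of $Y$. The **weak Pareto set** $\mathcal P_w$ consists of those not strictly dominated.
3. A slice is a **(weak) Pareto slice** if it meets $\mathcal P_{(w)}$. We denote the set of corresponding assignments by $\mathcal S_{(w)}\subseteq Z$.

We use the ASF $\sigma(y,w)=\max_i(y_i-w_i)$ [25]. It is 1-Lipschitz in each argument for the maximum norm, and

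$$\sigma(y',w)\le\sigma(y',y)+\sigma(y,w).$$

**Definition 2.2.** The **defects** of $y\in\mathbb R^p$ and of $z\in Z$ are

$$d(y)=-\min_{y'\in Y}\sigma(y',y),\qquad D(z)=\min_{y\in Y(z)}d(y).$$

Observe that $D(z)\ge0$, with equality if and only if $z\in\mathcal S_w$.

**Definition 2.3.** A **polynomial instance** of (MOMIP) is given by finite bounds on all variables, weak polynomial inequalities, and polynomial objectives. All data are rational, and all degrees are at most a fixed constant. It is a **linear instance** if all degrees are at most one. We write $L$ for its encoding length. A number, vector, or inequality is **short** if its encoding length is bounded by a polynomial in $L$.

For a polynomial instance, a short $R$ is easily computed from the bounds.

We use the following facts about linear systems in polynomially many variables [22, Chapter 10]. If the objective and each constraint of a linear program are short and an optimum exists, then there is a short optimal solution, regardless of the number of constraints. Likewise, a solvable system of short strict and weak inequalities has a short solution.

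We also use standard properties of semialgebraic sets [9]:

- Each is a finite union of connected $C^1$ manifolds.
- If its interior is empty, it lies in the zero set of a nonzero polynomial.
- The frontier $\operatorname{cl}(W)\setminus W$ of a nonempty set $W$ has smaller dimension than $W$.
- The finite fibers of a semialgebraic family have bounded cardinality.
- Semialgebraic surjections have semialgebraic sections, and a semialgebraic map on an open set is $C^1$ on a dense open subset.

**Theorem 2.4** ([1, Theorem 14.16])**.** Fix $\omega$. Consider a first-order formula over $\mathbb R$ with at most $\omega$ quantifier blocks and $k$ variables in total. Suppose its polynomials have degree at most $\Delta\ge2$ and integer coefficients of bit length at most $\ell$. Then it is equivalent to a quantifier-free formula whose integer polynomials have degree at most $\Delta^{O(k^{\omega+1})}$ and coefficient bit length at most $\ell\Delta^{O(k^{\omega+1})}$. These bounds do not depend on the number of polynomials.

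The class $\exists\forall\mathbb R$ consists of the problems reducible in polynomial time to the truth of sentences $\exists u\,\forall\xi\ \Phi(u,\xi)$. Here $u$ and $\xi$ are real vectors, and $\Phi$ is a Boolean combination of integer polynomial inequalities. The complementary class is $\forall\exists\mathbb R$.

**Theorem 2.5** ([21])**.** For integer polynomials $g$ of degree at most a suitable absolute constant, it is $\exists\forall\mathbb R$-complete to decide whether

$$\exists u\in[0,1]^N\ \ \forall\xi\in[0,1]^{N'}:\quad g(u,\xi)>0.\tag{1}$$

## 3 Theoretical Results

Both reductions have two parts. First, the slices compete for the lowest score at a parameter $\theta\in\mathbb R^q$. Second, enough parameters are labeled by a single real number, which becomes the position along a biobjective Pareto set. The difficulty is to describe these parameters with few constraints and without knowing the Pareto slices.

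For $\delta>0$ and $\theta=(w,v)\in\mathbb R^p\times\mathbb R^{n_I}$, define the **score**

$$s_z(\theta)=\min_{y\in Y(z)}\sigma(y,w)+\delta\|z-v\|_1.$$

We say that $z$ **wins** at $\theta$ if it minimizes this score over $Z$. The last term is the distance used in the tabu constraint of [8]. Here it is a convex penalty that attracts $z$ to $v$.

**Lemma 3.1.**

i. If $z$ wins at some $\theta$, then $D(z)\le2Rn_I\delta$.

ii. If $y\in Y(z)\cap\mathcal P_w$, $\|w-y\|_\infty\le\delta/8$, and $\|v-z\|_1\le1/4$, then $z$ is the only winner at $(w,v)$.

*Proof.* i. Let $y\in Y(z)$ attain the minimum in $s_z(\theta)$. For every $z'\in Z$ and $y'\in Y(z')$,

$$\sigma(y',y)\ge\sigma(y',w)-\sigma(y,w)\ge\delta\|z-v\|_1-\delta\|z'-v\|_1\ge-2Rn_I\delta.$$

ii. We have $s_z(\theta)\le\delta/8+\delta/4=3\delta/8$. Let $z'\ne z$ and $y'\in Y(z')$. Then $\sigma(y',y)\ge0$ and $\|z'-v\|_1\ge3/4$. Hence $s_{z'}(\theta)\ge-\delta/8+3\delta/4=5\delta/8$. □

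The next lemma turns winners into Pareto slices. The case $k=1$ has two objectives.

**Lemma 3.2.** Consider a mixed-integer program with a compact feasible set and the $2k$ objectives $(A\mathbf 1+\tau,\ A\mathbf 1-\tau)$, where $A\in\mathbb R$ and $\tau\in\mathbb R^k$ are continuous functions of the variables. Suppose that $\tau$ has the same range $\mathcal T$ for every feasible assignment $z$. Let $H_z(\tau)$ be the minimum of $A$ for given $z$ and $\tau$, and suppose that

$$|H_z(\tau)-H_z(\tau')|<\|\tau-\tau'\|_\infty\quad\text{for all }z\text{ and all distinct }\tau,\tau'\in\mathcal T.\tag{2}$$

Then the Pareto set and the weak Pareto set both consist of the outcomes with $A=H(\tau):=\min_zH_z(\tau)$. In particular, $z$ defines a (weak) Pareto slice if and only if $H_z(\tau)=H(\tau)$ for some $\tau$.

*Proof.* An outcome with $A>H(\tau)$ is strictly dominated by the outcome of $(H(\tau),\tau)$.

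Now let $A=H(\tau)$, and suppose that the outcome of a feasible pair $(A',\tau')$ is componentwise no larger. Then

$$\|\tau-\tau'\|_\infty\le A-A'\le H(\tau)-H(\tau').$$

As a finite minimum, $H$ also satisfies (2). Therefore $\tau'=\tau$, and then $A'=A$. □

### 3.1 Two ways to label parameters

The first way uses only linear inequalities. Let $\psi(t)=\min\{2t,2-2t\}$ on $[0,1]$, let $\psi^k$ be its $k$th iterate, and define the polytope

$$\Pi_K=\{(t_0,\dots,t_K)\in[0,1]^{K+1}\mid t_k\le2t_{k-1},\ t_k\le2-2t_{k-1},\ k=1,\dots,K\}.$$

**Lemma 3.3.**

i. For every integer $b\ge1$, each point of $[0,1]^q$ is within $2^{-b}$, in the maximum norm, of $(\tau,\psi^b(\tau),\dots,\psi^{(q-1)b}(\tau))$ for some $\tau\in[0,1]$.

ii. For $t\in\Pi_K$, the errors $e_k=\psi^k(t_0)-t_k$ satisfy
$$\sum_{k=1}^K8^{-k}e_k\ \ge\ \tfrac12\,8^{-K}\max_k|e_k|.$$

*Proof.* i. The map $\psi^b$ sends each dyadic interval of length $2^{-b}$ onto $[0,1]$. Given $a\in[0,1]^q$, put $\tau_q=a_q$. For $j=q-1,\dots,1$, choose $\tau_j$ in such an interval containing $a_j$, with $\psi^b(\tau_j)=\tau_{j+1}$. Take $\tau=\tau_1$.

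ii. Let $\zeta_k=\psi(t_{k-1})-t_k\ge0$. Since $\psi$ is 2-Lipschitz, $|e_k-\zeta_k|\le2|e_{k-1}|$. Thus

$$|e_k|\le\zeta_k+2|e_{k-1}|\le e_k+4|e_{k-1}|.$$

Multiplying by $8^{-k}$, summing, and using $e_0=0$ gives $\frac12\sum_k8^{-k}|e_k|\le\sum_k8^{-k}e_k$. □

With polynomially many variables, this curve has exponentially fine resolution. General polynomial instances require more, because repeated squaring produces doubly exponentially small distances. The second way therefore uses a finite set adapted to the instance.

Let $g(u,\xi)$ be a real polynomial on $[0,1]^N\times[0,1]^{N'}$, and let $G(u)=\min_\xi g(u,\xi)$. For $c\in\mathbb R^N$, let $F(g,c)$ be the set of $u\in[0,1]^N$ for which there are $\xi^0,\dots,\xi^N\in[0,1]^{N'}$ and weights $\alpha_0,\dots,\alpha_N\ge0$ with sum one such that, for all $j$ and $k$,

$$
\begin{aligned}
&g(u,\xi^j)=g(u,\xi^0),\\
&\xi^j_k\,\partial_{\xi_k}g(u,\xi^j)\le0\le(1-\xi^j_k)\,\partial_{\xi_k}g(u,\xi^j),\\
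&(1-u_k)\gamma_k\le0\le u_k\gamma_k,\qquad\text{where }\gamma=c+\textstyle\sum_j\alpha_j\nabla_ug(u,\xi^j).
\end{aligned}\tag{3}
$$

The points $\xi^j$ are only required to be stationary. Thus the definition involves no universal quantifier over real variables.

**Proposition 3.4.**

i. The set $F(g,c)$ contains every maximizer of $G(u)+c^\top u$ over $[0,1]^N$.

ii. The set $F(g,c)$ is finite for all $c$ outside the zero set of some nonzero polynomial.

*Proof.* i. Let $u$ be a maximizer. Let $C$ be the convex hull of the gradients $\nabla_ug(u,\xi)$ at the minimizers $\xi$ of $g(u,\cdot)$. This set is compact. By Danskin's formula for the directional derivative of $G$,

$$\min_{a\in C}\,(c+a)^\top(u'-u)\le0\quad\text{for all }u'\in[0,1]^N.$$

By the minimax theorem, a single $a\in C$ satisfies $(c+a)^\top(u'-u)\le0$ for all $u'$. This gives the last line of (3) with $\gamma=c+a$. Carathéodory's theorem supplies the weights $\alpha_j$ and the minimizers $\xi^j$, which satisfy the first two lines.

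ii. Regard a solution of (3) as a tuple $(c,u,\xi^0,\dots,\xi^N,\alpha)$. Its *pattern* records which coordinates of $u$ and of the $\xi^j$ equal $0$, equal $1$, or lie strictly between. Its *value* is $V=g(u,\xi^0)+c^\top u$.

Consider a $C^1$ path of solutions with constant pattern. Each coordinate $\xi^j_k$ is constant or has $\partial_{\xi_k}g(u,\xi^j)=0$. By the first line of (3), the derivative of $g(u,\xi^0)$ along the path therefore equals $\nabla_ug(u,\xi^j)^\top\dot u$ for every $j$. Averaging with the weights $\alpha_j$ shows that it equals $(\gamma-c)^\top\dot u$. Each $u_k$ is constant or has $\gamma_k=0$, so $\gamma^\top\dot u=0$. Consequently,

$$\dot V=u^\top\dot c.\tag{4}$$

For fixed $c$ and a fixed pattern, the solutions form finitely many connected $C^1$ manifolds. By (4), $V$ is constant on each of them. Hence each $c$ admits finitely many values. By semialgebraicity, their number is at most some $\kappa$ independent of $c$.

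Suppose that the semialgebraic set $\{c\mid |F(g,c)|>\kappa\}$ contains a ball. Choose $\kappa+1$ solutions depending semialgebraically on $c$, with pairwise distinct components $u^{(0)}(c),\dots,u^{(\kappa)}(c)$. On a smaller ball, these solutions are $C^1$ and have constant patterns. By (4), their values satisfy

$$\nabla V^{(i)}(c)=u^{(i)}(c).$$

At every $c$, two of the values coincide. Since there are finitely many pairs, one pair $V^{(i)},V^{(j)}$ coincides on an open set. There $u^{(i)}=u^{(j)}$, a contradiction. The set in question thus has empty interior, which proves the claim. □

### 3.2 Choosing the constants

**Definition 3.5.** A statement holds **for $1\gg\nu_1\gg\dots\gg\nu_k>0$** if it holds for all sufficiently small $\nu_1>0$, then all sufficiently small $\nu_2>0$, and so on. Each threshold may depend on the earlier values.

Such statements are closed under finite conjunction. By induction on $k$, a nonzero polynomial has, in this regime, the sign of its *lowest term*. This is the term with the least exponent of $\nu_k$, with ties broken by the least exponent of $\nu_{k-1}$, and so on.

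**Lemma 3.6.** Let $\Phi(\nu_1,\dots,\nu_k)$ be a formula of length $L'$ with rational coefficients, bounded degree, and a bounded number of quantifier blocks. Suppose that it holds for $1\gg\nu_1\gg\dots\gg\nu_k>0$. In time polynomial in $L'$, one can write a system of quadratic equations that has a unique solution, with all entries in $(0,1)$, and that assigns values satisfying $\Phi$ to $\nu_1,\dots,\nu_k$.

*Proof.* By Theorem 2.4, $\Phi$ depends only on the signs of finitely many nonzero integer polynomials. Their degrees and coefficient bit lengths are at most $\Lambda=2^{\operatorname{poly}(L')}$. In each polynomial, the absolute values of the coefficients sum to at most $2^{(k+1)\Lambda}$.

Let $E$ be the least power of two exceeding $(k+1)\Lambda$, and put $\nu_j=2^{-E^j}$. A monomial with exponents $a_j$ has value $2^{-\sum_ja_jE^j}$. Since $a_j<E$, the lowest monomial is at least $2^E$ times as large as every other one. Each polynomial therefore has the sign of its lowest term, and $\Phi$ holds.

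These values arise from $1/2$ by $k\log_2E$ successive squarings, each of which is one equation. The quantifier elimination itself is never carried out. □

For some classes, much coarser constants suffice.

**Lemma 3.7.** In each of the following classes of polynomial instances, every positive defect $D(z)$ is at least $2^{-\operatorname{poly}(L)}$:

(a) linear instances;

(b) instances with fixed $p$, linear constraints, and quadratic objectives that are convex in $x$;

(c) instances with fixed $n_C$.

In class (a), the defect $D(z)$ is attained at the outcome of a short $x\in X(z)$.

*Proof.* (a) Fix $z'\in Z$. By linear programming duality, $-\min_{y'\in Y(z')}\sigma(y',y)$ is the minimum of finitely many short affine functions of $y$, one for each dual vertex. Choose for each $z'$ such a function $\ell_{z'}$ that is active at a fixed minimizer of $d$ on $Y(z)$. Then

$$D(z)=\min\{r\mid x\in X(z),\ r\ge\ell_{z'}(f(x,z))\text{ for all }z'\in Z\}.$$

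This linear program has a short optimal solution, and its outcome attains $D(z)$.

(c) The inequality $D(z)\le r$ is equivalent to

$$\exists x\in X(z)\ \forall x':\ \bigwedge_{z'\in Z}\Big[x'\in X(z')\Rightarrow\bigvee_i f_i(x,z)-f_i(x',z')\le r\Big].$$

This formula has a fixed number of variables and short coefficients. By Theorem 2.4, the endpoint $D(z)$ is a root of a nonzero integer polynomial with short coefficients. Cauchy's lower bound for nonzero roots gives the claim.

(b) Write $X(z)=\{x\mid Bx\leqq b\}$. For $\pi$ in the unit simplex, write $\pi^\top f(x,z)=\frac12x^\top Q_\pi x+c_\pi^\top x+e_\pi$, and let $h_z(\pi)$ be its minimum on $X(z)$. By the optimality conditions, $h=h_z(\pi)$ if and only if, for some row set $J$, the following linear system in $(x,\mu)$ is solvable:

$$Bx\leqq b,\quad B_Jx=b_J,\quad\mu\geqq0,\quad Q_\pi x+c_\pi+B_J^\top\mu=0,\quad h=\tfrac12c_\pi^\top x-\tfrac12b_J^\top\mu+e_\pi.$$

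Solvability depends only on the signs of the minors of the augmented matrix. After clearing denominators, these are integer polynomials in the $p+1$ variables $(\pi,h)$, with polynomial degree and short coefficients. By convexity,

$$U(z):=Y(z)+\mathbb R^p_{\geqq}=\{y\mid\pi^\top y\ge h_z(\pi)\text{ for all }\pi\}.$$

Theorem 2.4 therefore describes each $U(z)$ by polynomials of polynomial degree with short coefficients. Finally, $D(z)\le r$ holds if and only if some $y\in U(z)$ satisfies $\min_i(y_i-y_i')\le r$ for all $y'\in\bigcup_{z'}U(z')$. We conclude as in (c). □

### 3.3 From weak Pareto slices to Pareto slices

Defects characterize weak Pareto slices. The next two lemmas allow us to treat Pareto slices as well.

**Lemma 3.8.** In a linear instance, each Pareto slice contains a Pareto point that is the outcome of a short solution. Moreover, there is $\rho=2^{-\operatorname{poly}(L)}$, depending only on $L$, such that $\mathcal S$ is the set of assignments of the weak Pareto slices for the objectives $f_i+\rho\sum_jf_j$, $i=1,\dots,p$.

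*Proof.* Let $z\in\mathcal S$. The outcome of $x\in X(z)$ is dominated by a point of $Y(z')$ exactly when the system

$$x'\in X(z'),\qquad f(x',z')\leqq f(x,z),\qquad\mathbf 1^\top f(x',z')<\mathbf 1^\top f(x,z)$$

is solvable in $x'$. By Motzkin's transposition theorem, applied with extreme multipliers, this is a conjunction of short strict or weak inequalities in $x$. A point $x$ with a Pareto outcome violates one of them for each $z'$. These violations, together with $x\in X(z)$, have a short solution. Its outcome $y$ is a Pareto point.

For each $z'$, the cone generated by $Y(z')-y$ has finitely many short generators and meets $-\mathbb R^p_{\geqq}$ only at $0$. By Farkas' lemma, some short $\pi\geqq\mathbf 1$ is nonnegative on this cone. Let $M=2^{\operatorname{poly}(L)}$ bound the entries of all these vectors, and put $\rho=1/(2pM)$.

Suppose that $e=y'-y$, with $y'\in Y(z')$, satisfies $e_i+\rho\mathbf 1^\top e<0$ for all $i$. Then $\mathbf 1^\top e<0$, and

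$$\pi^\top e=\mathbf 1^\top e+\sum_i(\pi_i-1)e_i\le(1-pM\rho)\,\mathbf 1^\top e<0,$$

a contradiction. So $z$ defines a weak Pareto slice for the new objectives. The converse holds because dominance for $f$ implies strict dominance for the new objectives. □

For nonlinear problems we use several augmentation parameters. Define

$$\sigma_\rho(y',y)=\sigma(y',y)/\rho+\mathbf 1^\top(y'-y),\qquad m_\rho(y)=\min_{y'\in Y}\sigma_\rho(y',y).$$

The function $m_\rho$ is continuous, and every minimizer $y'$ in its definition is a Pareto point.

**Lemma 3.9.** For a polynomial instance, the following holds for $1\gg\beta_0\gg\rho_0\gg\dots\gg\beta_p\gg\rho_p>0$. An assignment $z$ belongs to $\mathcal S$ if and only if some $y\in Y(z)$ satisfies $m_{\rho_j}(y)\ge-\beta_j$ for $j=0,\dots,p$.

*Proof.* Since $Z$ is finite, we may fix $z$.

Let $y\in Y(z)\cap\mathcal P$ and $\beta>0$. If $y'\in Y$ has $\sigma_\rho(y',y)<-\beta$, then $0\le\sigma(y',y)\le2pR\rho$ and $\mathbf 1^\top(y'-y)<-\beta$. If such points existed for arbitrarily small $\rho$, a limit of them would dominate $y$. Hence $m_\rho(y)\ge-\beta$ for all small $\rho$.

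Now let $z\notin\mathcal S$. The compact sets

$$C_\beta=\{y\in Y(z)\mid\exists y'\in Y:\ y'\leqq y,\ \mathbf 1^\top(y-y')\ge\beta\},\qquad\beta>0,$$

increase to $Y(z)$ as $\beta\downarrow0$. Put $W_0=Y(z)$. Let $W_{k+1}$ consist of the points of $W_k$ that have no neighborhood in $W_k$ contained in a single $C_\beta$. These sets are compact and semialgebraic. By Baire's theorem, $W_k\setminus W_{k+1}$ is dense in $W_k$. The dimension therefore drops at every step until the set is empty, and $W_{p+1}=\emptyset$.

The open set $O_j=\{y\mid m_{\rho_j}(y)<-\beta_j\}$ contains $C_{2\beta_j}$ for every $\rho_j>0$. Suppose inductively that $O_0,\dots,O_{j-1}$ cover $W_{p-j+1}$, which is true for $j=0$. The uncovered part of $W_{p-j}$ is then a compact subset of $W_{p-j}\setminus W_{p-j+1}$. Hence it lies in $C_{2\beta_j}\subseteq O_j$ for all small $\beta_j$. It follows that $O_0,\dots,O_p$ cover $Y(z)$. □

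## 4 The Reductions

Given a parameter $(w,v)\in[-R,R]^q$, both reductions model the score by the constraints

$$(x,z)\in X,\qquad f_i(x,z)-w_i\le r\le2R,\qquad|z_j-v_j|\le a_j\le2R\tag{5}$$

for all $i$ and $j$. For fixed $z$ and $(w,v)$, the minimum of $r+\delta\mathbf 1^\top a$ subject to (5) is $s_z(w,v)$.

For the first reduction, let $0<\varepsilon\le1$ and set

$$\delta=\frac{\varepsilon}{2Rn_I},\qquad b=\Big\lceil\log_2\frac{16R}{\delta}\Big\rceil,\qquad K=(q-1)b,\qquad\eta=\frac1{R\,8^{K+1}}.$$

The folded problem is

$$
\begin{aligned}
\min\quad&(A+t_0,\ A-t_0)\\
\text{s.t.}\quad&A=\eta\,(r+\delta\mathbf 1^\top a)-\textstyle\sum_{k=1}^K8^{-k}t_k,\\
&(w,v)=2R\,(t_0,t_b,\dots,t_{(q-1)b})-R\mathbf 1,\\
&t\in\Pi_K,\quad\text{and (5).}
\end{aligned}\tag{FOLD}
$$

It adds $O(q\log(2Rn_I/\varepsilon))$ continuous variables and constraints, and no integer variables. Its objectives are linear. So are all new constraints, apart from the $p$ epigraph constraints $f_i(x,z)-w_i\le r$. Thus it preserves linearity, convexity of the slice problems, and convexity of the continuous relaxation.

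**Theorem 4.1.** Let $X$ be compact and $f$ continuous. The Pareto slices and weak Pareto slices of (FOLD) coincide. The set $\mathcal S'$ of their assignments satisfies

$$\mathcal S_w\subseteq\mathcal S'\subseteq\{z\in Z\mid D(z)\le\varepsilon\}.$$

Moreover, for each $z\in\mathcal S_w$, some Pareto point of (FOLD) lies in the slice of $z$ and in no other slice.

*Proof.* Fix $z$ and $t_0=\tau$. Let $\bar\theta(\tau)$ be the parameter given by the feasible choice $t_k=\psi^k(\tau)$.

Since $\delta n_I\le1$, the score is 2-Lipschitz in the maximum norm. Any other choice of $t_1,\dots,t_K$, with errors $e_k$, therefore lowers $\eta s_z$ by at most

$$4R\eta\max_k|e_k|=\tfrac12\,8^{-K}\max_k|e_k|.$$

By Lemma 3.3 ii, it raises the remaining part of $A$ by at least this amount. Hence

$$H_z(\tau)=\eta\,s_z(\bar\theta(\tau))-\sum_{k=1}^K8^{-k}\psi^k(\tau).\tag{6}$$

This function has Lipschitz constant at most $4R\eta2^K+\sum_{k\ge1}4^{-k}\le\frac12+\frac13<1$, so Lemma 3.2 applies. The sum in (6) does not depend on $z$. Thus $\mathcal S'$ is the set of assignments that win somewhere on the curve $\bar\theta$, and Lemma 3.1 i gives the second inclusion.

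Let $y\in Y(z)\cap\mathcal P_w$. By Lemma 3.3 i, some $(w,v)=\bar\theta(\tau)$ is within $2R\,2^{-b}\le\delta/8$ of $(y,z)$ in the maximum norm. In particular, $\|v-z\|_1\le n_I\delta/8\le1/4$. By Lemma 3.1 ii, $z$ is the only winner there. □

**Corollary 4.2.** For each class in Lemma 3.7, a problem (FOLD) with $\mathcal S'=\mathcal S_w$ can be constructed in polynomial time. For linear instances, one can also construct a linear BOMIP with $\mathcal S'=\mathcal S$ in polynomial time.

*Proof.* Choose a short $\varepsilon$ below the bound of Lemma 3.7. Then $K$ is polynomial in $L$, and all coefficients are short. For the second statement, first replace the objectives as in Lemma 3.8. □

The second reduction is exact for all polynomial instances.

**Theorem 4.3.** From a polynomial instance of (MOMIP), with $p$ part of the input, one can construct in polynomial time a BOMIP with bounded variables, linear objectives, quadratic constraints, and the same integer variables and feasible assignments. Its Pareto slices and weak Pareto slices coincide, and their assignments are exactly $\mathcal S_w$. The same statement holds with $\mathcal S$ in place of $\mathcal S_w$.

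*Proof.* Steps 1–4 treat $\mathcal S_w$, and Step 5 treats $\mathcal S$.

*Step 1: A description over a cube.* Rescale the continuous variables. Expand the integer variables in binary digits, each subject to an equation $u_k(1-u_k)=0$. Turn all inequalities into equations by using rescaled bounded slacks, and let $h$ be the sum of the squares of all the equations. Then $X$ is the image of $\{u\in[0,1]^N\mid h(u)=0\}$ under an affine map $u\mapsto(x(u),z(u))$.

Put $\varphi(u)=f(x(u),z(u))$. Enlarge $R$ so that it bounds every $|\varphi_i|$ on the cube, and every $|z_j|$ within the given variable bounds.

*Step 2: Locating weak Pareto points.* For an integer vector $v$ within the bounds, let

$$h_v(u)=h(u)+\|z(u)-v\|_2^2.$$

Let $\xi=(u',r',\zeta)$ range over $[0,1]^N\times[-2R,2R]\times[0,4R]^p$, which we identify with a unit cube by rescaling. For $\mu>0$, define

$$g_v(u,\xi)=\mu r'+\Big[h(u')+\sum_{i=1}^p\big(\varphi_i(u')+\zeta_i-\varphi_i(u)-r'\big)^2\Big]-h_v(u).$$

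Write $G_v(u)=\min_\xi g_v(u,\xi)=\mu P_\mu(u)-h_v(u)$. The least $r'$ for which the bracket can vanish is $-d(\varphi(u))$. Hence $P_\mu(u)\le-d(\varphi(u))$. By compactness, $P_\mu(u)$ converges to this value as $\mu\downarrow0$, for each fixed $u$.

Let $v\in\mathcal S_w$ and $\delta>0$. We claim that, for all small $\mu$ and all $c$ with $\|c\|_1\le\mu^2$, every maximizer $u$ of $G_v(u)+c^\top u$ has $\varphi(u)$ within $\delta/8$ of $Y(v)\cap\mathcal P_w$ in the maximum norm.

To see this, fix $u^*$ with $h_v(u^*)=0$ and $d(\varphi(u^*))=0$. Comparing a maximizer $u$ with $u^*$ gives

$$-d(\varphi(u))-h_v(u)/\mu\ \ge\ P_\mu(u^*)-\mu.$$

The right side tends to zero as $\mu\downarrow0$, and $d\circ\varphi$ is continuous on the cube. Every limit $\bar u$ of such maximizers therefore has $h_v(\bar u)=0$ and $d(\varphi(\bar u))\le0$. Thus $\varphi(\bar u)\in Y(v)\cap\mathcal P_w$, and the claim follows by compactness.

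*Step 3: The biobjective problem.* Define the nonempty set

$$\Theta=\{(\varphi(u),v)\mid v\text{ integer and within the bounds},\ u\in F(g_v,c)\}\subseteq[-R,R]^q.$$

Membership in $\Theta$ is expressed by a single copy of (3), in which $v$ is a variable. Its integrality is enforced by continuous digit variables and quadratic equations. This takes polynomially many bounded continuous variables and polynomially many constraints of bounded degree. For $\lambda\in\mathbb R^q$ and $\eta>0$, consider

$$
\begin{aligned}
\min\quad&(A+\tau,\ A-\tau)\\
\text{s.t.}\quad&A=\eta\,(r+\delta\mathbf 1^\top a),\qquad\tau=\lambda^\top(w,v),\\
&(w,v)\in\Theta,\quad\text{and (5).}
\end{aligned}\tag{7}
$$

We show that (7) has the required slices for

$$1\gg\delta\gg\mu\gg c_1\gg\dots\gg c_N\gg\lambda_1\gg\dots\gg\lambda_q\gg\eta>0.$$

- For small $\delta$, the number $2Rn_I\delta$ is below every positive defect. By Lemma 3.1 i, all winners belong to $\mathcal S_w$.
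- For small $\mu$ and $c$, each $v\in\mathcal S_w$ wins at some point of $\Theta$. This follows from Step 2, Proposition 3.4 i, and Lemma 3.1 ii.
- The vector $c$ avoids the finitely many zero sets given by Proposition 3.4 ii, one for each $v$. Thus $\Theta$ is finite.
- The vector $\lambda$ avoids the hyperplanes $\lambda^\top(\theta-\theta')=0$ for distinct $\theta,\theta'\in\Theta$. Thus $\tau$ determines $\theta$, and $H_z(\lambda^\top\theta)=\eta s_z(\theta)$.
- Since $\Theta$ is finite, (2) holds for small $\eta$.

Lemma 3.2 now shows that the Pareto slices and weak Pareto slices of (7) both have the assignment set $\mathcal S_w$.

*Step 4: Explicit constants.* The statement that $z$ defines a (weak) Pareto slice is an $\exists\forall$ formula, both for (MOMIP) and for (7). The conclusion of Step 3 is therefore a formula in $(\delta,\mu,c,\lambda,\eta)$ of polynomial length and bounded degree, with a bounded number of quantifier blocks.

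Make these constants continuous variables, and fix them by the equations of Lemma 3.6. Finally, introduce bounded variables for products so that all constraints become quadratic. This proves the statement for $\mathcal S_w$.

*Step 5: Pareto slices.* It suffices to construct a polynomial instance with the same integer variables and feasible assignments whose weak Pareto slices have the assignment set $\mathcal S$.

Along with $(x,z)\in X$, take a second copy $(\hat x,v)\in X$, again modeling the integrality of $v$ with continuous variables. Put $y=f(\hat x,v)$ and $\tau=(y,v)$. Use the objectives $(A\mathbf 1+\tau,A\mathbf 1-\tau)$ with $A\in[-1,1]$, and require that

$$A\ge\frac{\eta}{\beta_j}\,\sigma_{\rho_j}(f(x,z),y)\ \text{ for some }j\in\{0,\dots,p\},\qquad\text{or}\qquad z=v\text{ and }A\ge-\eta.\tag{8}$$

To model (8), write each maximum as $p$ inequalities and clear denominators. Then multiply the constraints of each alternative by a continuous selector $\chi_k$, where $\chi_k^2=\chi_k$ and $\sum_k\chi_k=1$. The degree remains bounded.

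Take $1\gg\beta_0\gg\rho_0\gg\dots\gg\beta_p\gg\rho_p\gg\eta>0$. The bounds on $A$ then do not affect $H_z$, so $H_z/\eta$ is independent of $\eta$. This function is bounded, and it is Lipschitz in $y$ for fixed $v$. Distinct values of $v$ are at distance at least one. Hence (2) holds, and Lemma 3.2 applies.

Suppose that $z$ minimizes $H_z(y,v)$ over $Z$. If the minimum is attained by alternative $j$ in (8), then $Y(z)$ contains a minimizer of $\sigma_{\rho_j}(\cdot,y)$ over all of $Y$, so $z\in\mathcal S$. Otherwise $z=v$ and the minimum is $-\eta$. Then $y\in Y(z)$ and $m_{\rho_j}(y)\ge-\beta_j$ for every $j$, so $z\in\mathcal S$ by Lemma 3.9.

Conversely, let $z\in\mathcal S$. Take $y$ from Lemma 3.9 and put $v=z$. Every alternative in (8), for every assignment, gives $A\ge-\eta$, and $z$ attains $-\eta$.

The new instance thus has the required slices. Fix its constants by Lemma 3.6 as in Step 4, and then apply Steps 1–4 to it. □

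### 4.1 Example

The following example shows why the score includes the distance term. Let $\pi=(2,3,6)/7$, and consider the problem with three objectives

$$\min\ x\quad\text{s.t.}\quad\|x+\tfrac z2\pi\|_2\le1-\tfrac z2,\qquad x\in\mathbb R^3,\quad z\in\{0,1\}.$$

The slice $Y(0)$ is the unit ball. The slice $Y(1)$ is a smaller ball that touches its boundary from inside at the Pareto point $-\pi$. Both are Pareto slices, but $Y(1)$ contains only one weak Pareto point.

Without the distance term, $z=1$ would win only for reference points on the line $-\pi+\mathbb R\mathbf 1$. A curve in $\mathbb R^3$ can miss this line, however fine its resolution.

Now take $R=\varepsilon=1$, so that $\delta=1/2$, $b=5$, and $K=15$. By Lemma 3.1, $z=1$ is the only winner whenever $\|w+\pi\|_\infty\le1/16$ and $|v-1|\le1/4$. The curve $\bar\theta$ meets this box. By continuity, a whole arc of the Pareto set of (FOLD) belongs to this slice alone.

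## 5 Complexity Results

We now consider the problem of deciding whether a given feasible assignment defines a Pareto slice. The reductions allow us to use as many objectives as we like in the hardness proofs.

**Theorem 5.1.** For biobjective instances as in Definition 2.3, recognizing a Pareto slice is

i. NP-complete for linear instances whose only integer variable is binary;

ii. $\Sigma_2^p$-complete for linear instances;

iii. $\exists\forall\mathbb R$-complete for instances with linear objectives and quadratic constraints whose only integer variable is binary.

The same statements hold for weak Pareto slices.

*Proof.* In the linear case, Lemmas 3.7 and 3.8 provide a short solution with a (weak) Pareto outcome whenever one exists. Checking that this outcome is not (strictly) dominated is in coNP. With one binary variable, the check consists of two linear programs. In case iii, the definition is an $\exists\forall$ sentence. This proves membership.

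By Corollary 4.2 and Theorem 4.3, it suffices to prove hardness for weak Pareto slices with any number of objectives. We use the observation that, for $\alpha\ge0$,

$$(x',-x')-\alpha\mathbf 1<(x,-x)\iff\|x'-x\|_\infty<\alpha.\tag{9}$$

i. Take a 3-CNF formula in $n$ variables with three literals per clause, and represent truth values by $\pm1$. Let $\ell_C(x)$ be the sum of the literal values $\pm x_i$ in clause $C$. At a vertex of $[-1,1]^n$, this sum is at least $-1$ if $C$ is satisfied, and it equals $-3$ otherwise. Consider

$$
\begin{aligned}
\min\quad&(x,-x)-\tfrac z2\mathbf 1\\
\text{s.t.}\quad&\|x\|_1\le n-\tfrac n2z,\qquad\ell_C(x)\ge-1-2z\ \text{ for all }C,\\
&x\in[-1,1]^n,\quad z\in\{0,1\}.
\end{aligned}\tag{10}
$$

The norm is linearized in the usual way. Both assignments are feasible with $x=0$, and $X(1)=\{x\in[-1,1]^n\mid\|x\|_1\le n/2\}$.

By (9), the outcome of $x\in X(0)$ is strictly dominated exactly when some $x'\in X(1)$ has $\|x'-x\|_\infty<1/2$. If $x$ is not a vertex of the cube, then $x'=\kappa x$ works for $\kappa$ slightly above $1/2$. If $x$ is a vertex, every point that close has $\|x'\|_1>n/2$. Hence $0\in\mathcal S_w$ if and only if the formula is satisfiable.

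ii. Given a 3-CNF formula $\Gamma(x,\zeta)$, it is $\Sigma_2^p$-complete to decide whether some truth assignment $x$ makes $\Gamma(x,\zeta)$ false for all $\zeta$ [26].

Modify (10) as follows. Add a binary variable $z'$ with $z+z'\le1$, and a binary vector $z''$ with $\zeta=2z''-\mathbf 1$. Use the objectives $(x,-x)-\frac{z+z'}2\mathbf 1$, and replace the clause constraints by $\ell_C(x,\zeta)\ge-3+2z'$.

For the zero assignment, $x$ ranges over the whole cube. As before, the slices with $z=1$ strictly dominate exactly the outcomes of the nonvertices. Let $x$ be a vertex. If $\Gamma(x,\zeta)$ is true, the corresponding slice with $z'=1$ strictly dominates its outcome. If a clause $C$ is false, then $\ell_C(x',\zeta)\le-3/2$ whenever $\|x'-x\|_\infty<1/2$, so that slice does not. Thus the zero assignment belongs to $\mathcal S_w$ exactly for the positive instances.

iii. Given a sentence (1), consider

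$$\min\ (u,-u)-z\alpha\mathbf 1\quad\text{s.t.}\quad z\,g(u,\xi)\le0,\quad u\in[0,1]^N,\ \xi\in[0,1]^{N'},\ z\in\{0,1\}.$$

By (9), $0\in\mathcal S_w$ if and only if some point of the cube has maximum-norm distance at least $\alpha$ from every point of the compact set $\{u\mid\exists\xi:\ g(u,\xi)\le0\}$. For all small $\alpha>0$, this is equivalent to (1). Fixing $\alpha$ by Lemma 3.6 gives a polynomial instance, and Theorem 2.5 completes the proof. □

The first part of the next corollary concerns the intersection question studied in [8].

**Corollary 5.2.**

i. It is NP-hard to decide whether the Pareto sets of two bounded rational biobjective linear programs intersect.

ii. Given two polytopes by rational inequalities, it is coNP-complete to decide whether the projection of the first onto its first two coordinates is contained in that of the second.

iii. Given two compact sets by rational bounds and weak quadratic inequalities, it is $\forall\exists\mathbb R$-complete to decide whether the projection of the first onto its first coordinate is contained in that of the second.

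*Proof.* Apply Corollary 4.2 to (10). By Lemma 3.2, applied to each slice separately, the Pareto set of slice $z$ is

$$\{(H_z(\tau)+\tau,\ H_z(\tau)-\tau)\mid0\le\tau\le1\}.$$

In (10), the assignment $z=1$ minimizes the sum of the objectives, so it belongs to $\mathcal S_w$. By Theorem 4.1, $H_1<H_0$ somewhere. If the formula is unsatisfiable, then $H_1<H_0$ everywhere. If it is satisfiable, then also $H_0<H_1$ somewhere, and the two continuous curves meet. This proves i.

The polygons $\{(\tau,A')\mid0\le\tau\le1,\ H_z(\tau)\le A'\le1\}$ are projections of explicitly given polytopes, and $H_z<1$ by (6). The polygon for $z=0$ lies in the one for $z=1$ exactly when the formula is unsatisfiable. In general, a vertex of the first polytope certifies noncontainment, which is checked by linear programming. This proves ii.

For iii, membership is immediate. Given (1), let

$$T_1=\{\lambda^\top u\mid u\in F(g,c)\},\qquad T_2=\{\lambda^\top u\mid u\in F(g,c),\ \exists\xi\in[0,1]^{N'}:\ g(u,\xi)\le0\}.$$

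Take $1\gg c_1\gg\dots\gg c_N\gg\lambda_1\gg\dots\gg\lambda_N>0$. By Proposition 3.4, $F(g,c)$ is finite, and if (1) is true, it contains a point with $G(u)>0$. The form $\lambda^\top u$ is injective on it. Hence $T_1\subseteq T_2$ if and only if (1) is false. Fix the constants by Lemma 3.6, and reduce the degree to two. □

**Remark 5.3.** In Theorem 5.1 i there are only two slices. With the ASF $\sigma$, every subproblem of Pareto Leap can then be solved by linear programming. Even so, the Pareto slices cannot be listed in time polynomial in the input and output sizes unless $\mathrm P=\mathrm{NP}$. By part ii, no polynomial-time algorithm with an oracle for mixed-integer linear programming recognizes the Pareto slices of linear BOMIPs, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

## 6 Conclusion

For mixed-integer programs with bounded variables and rational polynomial data of bounded degree, identifying the (weak) Pareto slices reduces exactly, in polynomial time, to the case of two objectives. No integer variables are added, and linear problems can be kept linear. This gives a structural answer to the question raised in [8], and it determines the complexity of recognizing a Pareto slice in the linear and quadratic cases.

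The reductions are not proposed as numerical methods. Their constants span many orders of magnitude, and the curve $\bar\theta$ has $2^K$ linear pieces. We make no claim about the number of iterations that Pareto Leap would need on the resulting problems.

Two questions remain. First, we do not know whether an exact polynomial-time reduction can preserve convexity for every convex polynomial instance. Corollary 4.2 achieves this only for the classes in Lemma 3.7. Second, our hard instances have many continuous variables. It would be useful to know which restrictions on the slices make two objectives easier than three.
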